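# Exact rounding for semidefinite optimization by one centering problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mohammad-Nezhad and Terlaky round a central solution of a semidefinite optimization problem by an eigenvalue decomposition and two least square problems. In contrast to linear optimization, the result is only approximately feasible. We ask what must be added to make rounding exact. We exhibit a $3\times3$ problem whose optimal solution cannot be computed from its exact central solutions at rational barrier parameters by finitely many arithmetic operations, square roots, symmetric eigenvalue decompositions, and central solutions of linear optimization problems. On the other hand, one exact central solution of an auxiliary problem with polynomially many $2\times2$ blocks is enough. Under the interior point condition, it turns every solution in a wide neighborhood of the central path with a sufficiently small gap into an exact maximally complementary solution. Neither strict complementarity nor nondegeneracy is needed. The procedure assumes exact arithmetic and exact eigenvalue decompositions, and we do not estimate how small the gap must be.

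*Keywords:* Semidefinite optimization, Optimal partition, Rounding procedure, Maximally complementary solution, Analytic center

*MSC:* 90C22, 90C51, 12F10

## 1. Introduction

Interior point methods (IPMs) for linear optimization (LO) can be stopped after finitely many iterations. Once the duality gap is small, the optimal partition is visible in the iterate, and a projection gives an exact strictly complementary solution, see Ye [24] and Roos, Terlaky, and Vial [21]. Illés, Peng, Roos, and Terlaky [12] obtained exact maximally complementary solutions of $P_*(\kappa)$ linear complementarity problems in a similar way.

In semidefinite optimization (SDO) the optimal partition consists of three subspaces [9], and the eigenvectors of an interior solution only approximate them [17]. Mohammad-Nezhad and Terlaky [18] built a rounding procedure on this approximation. It takes an exact central solution, computes an exact eigenvalue decomposition, and solves two least square problems. The output is complementary, but it may violate the linear constraints by a small amount.

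The known routes to exact solutions use other tools. Rational rounding [20, 7] needs a solution over $\mathbb Q$ or over a known quadratic field. Symbolic algorithms [11] solve general polynomial systems. Kolmogorov, Naldi, and Zapata [13] use an approximate maximum rank solution to write a polynomial system that has a correct isolated real solution, and then pass this system to a symbolic solver. Higher-order IPMs converge superlinearly without strict complementarity under a regularity condition [16], but they reach the optimal set only in the limit.

It is also known that optimal solutions cannot in general be expressed by radicals, see Nie, Ranestad, and Sturmfels [19], and Bajaj [1] for earlier arguments of this kind. However, this does not explain the inexactness in [18], since eigenvalues and central solutions cannot in general be expressed by radicals either. We therefore ask: *if eigenvalue decompositions and central solutions are available exactly, can an SDO problem be rounded exactly?* We have not found this question in the literature. The answer depends on which problems may be centered.

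- **Blocks of order one do not suffice (Theorem 3).** There is a strictly complementary problem with $n=3$ and integer data whose optimal solution cannot be obtained from its central solutions at rational barrier parameters by arithmetic, square roots, symmetric eigenvalue decompositions, and central solutions of LO problems.
- **Blocks of order two suffice (Theorem 9).** Consider any SDO problem with independent constraints and primal and dual interior points. From a solution in a wide neighborhood of the central path with a sufficiently small gap, we construct one auxiliary problem with polynomially many $2\times2$ blocks. An exact maximally complementary solution is a rational function of its central solution at barrier parameter $1$.

The auxiliary centering problem amounts to minimizing a strongly convex function whose Hessian at the minimizer has condition number below $100$, however degenerate the original problem is. The second result may be compared with Fawzi's theorem [8] that the cone of $3\times3$ positive semidefinite matrices has no lifted representation by $2\times2$ blocks. Our result is a reduction of exact optimization to exact centering. It is not a polynomial time algorithm for SDO.

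Section 2 recalls the optimal partition and refines it by the decay rates along the central path. Section 3 proves the negative result. Section 4 develops the exact rounding procedure, and Section 5 contains concluding remarks.

We write $\mathbb S^n$ for the symmetric matrices of order $n$, with $\langle X,S\rangle:=\operatorname{tr}(XS)$. The norm $\|\cdot\|$ is the Frobenius or Euclidean norm, and $\mathcal R(\cdot)$ and $\operatorname{Null}(\cdot)$ are the range and the null space. The relation $X\asymp Y$ means $c_1Y\preceq X\preceq c_2Y$ for positive constants $c_1,c_2$, and it is also used for scalars.

## 2. Preliminaries

Given $C,A^1,\dots,A^m\in\mathbb S^n$ and $b\in\mathbb R^m$, let $\mathcal A(X):=(\langle A^i,X\rangle)_{i=1}^m$ and $\mathcal A^*(y):=\sum_iy_iA^i$. We consider

$$\text{(P)}\quad\min\{\langle C,X\rangle\mid\mathcal A(X)=b,\ X\succeq0\},$$

$$\text{(D)}\quad\max\{b^Ty\mid\mathcal A^*(y)+S=C,\ S\succeq0\}$$

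under the same two assumptions as in [18].

**Assumption 1.** *The map $\mathcal A^*$ is injective.*

**Assumption 2** (interior point condition)**.** *Some feasible $(X,y,S)$ has $X,S\succ0$.*

### 2.1. Optimal partition and central solutions

An optimal solution $(X^*,y^*,S^*)$ is *maximally complementary* (MC) if it maximizes $\operatorname{rank}(X^*+S^*)$. The subspaces $\mathcal B:=\mathcal R(X^*)$ and $\mathcal N:=\mathcal R(S^*)$ are orthogonal and are the same for all MC solutions. Together with $\mathcal T:=(\mathcal B+\mathcal N)^\perp$ they form the *optimal partition* [5, 9].

For $\mu>0$, the *central solution* $(X(\mu),y(\mu),S(\mu))$ is the unique solution of

$$\mathcal A(X)=b,\qquad\mathcal A^*(y)+S=C,\qquad XS=\mu I,\qquad X,S\succ0.\tag{1}$$

Equivalently, $y(\mu)$ maximizes $b^Ty+\mu\log\det(C-\mathcal A^*(y))$. The central path is a semialgebraic function of $\mu$, and it converges to an MC solution as $\mu\to0$, see [9, 10, 2]. By the Puiseux expansion, a bounded semialgebraic function has a limit at $0^+$, and a positive one is asymptotic to $c\mu^\alpha$ with $c>0$ and $\alpha\in\mathbb Q$.

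Any two feasible solutions satisfy $\langle X-X',S-S'\rangle=0$, that is,

$$\langle X,S'\rangle+\langle X',S\rangle=\langle X,S\rangle+\langle X',S'\rangle.\tag{2}$$

For $0<\beta\le1$, the wide neighborhood $\mathcal C(\beta)$ consists of the feasible $(X,y,S)$ with $X,S\succ0$ and $\lambda_{\min}(XS)\ge\beta\langle X,S\rangle/n$. It contains the central path.

### 2.2. A refinement of the optimal partition

Rescaling a central solution by powers of $\mu$ is a familiar device, see [15] for strictly complementary problems and [4] for a class of degenerate ones. We need a version that holds for all problems.

**Lemma 1.** *There exist an orthogonal matrix $Q$, numbers $0\le\alpha_1\le\dots\le\alpha_n\le1$, and $M\succ0$ such that, with $D_\mu:=\operatorname{diag}(\mu^{\alpha_1/2},\dots,\mu^{\alpha_n/2})$,*

$$M(\mu):=D_\mu^{-1}Q^TX(\mu)QD_\mu^{-1}\to M\qquad\text{as }\mu\to0.\tag{3}$$

*The columns of $Q$ with $\alpha_i=0$ span $\mathcal B$, and those with $\alpha_i=1$ span $\mathcal N$.*

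*Proof.* For $v\ne0$ we have $v^TX(\mu)v\asymp\mu^{\alpha(v)}$ with rational $\alpha(v)$. Since $X(\mu)$ and $\mu X(\mu)^{-1}$ are bounded near $\mu=0$, we have $0\le\alpha(v)\le1$. The sets
$$\mathcal V_a:=\{v\mid v^TX(\mu)v=\mathcal O(\mu^a)\}$$
are nested subspaces. Choose an orthonormal basis $q_1,\dots,q_n$, with $\alpha_i:=\alpha(q_i)$ nondecreasing, such that each $\mathcal V_a$ is spanned by the $q_i$ with $\alpha_i\ge a$. Let $Q$ have these columns. Then $M(\mu)$ is semialgebraic and positive definite, and its diagonal is bounded. Hence it converges to some $M\succeq0$.

By (2), $\langle X(\mu/2),S(\mu)\rangle\le2n\mu$, so $X(\mu/2)\preceq2nX(\mu)$. After scaling and passing to the limit, this becomes
$$D_{1/2}MD_{1/2}\preceq2nM.$$
Thus $\operatorname{Null}(M)$ is invariant under $D_{1/2}$. If it is nonzero, then it contains a vector $v\neq0$ supported on a set $\{i\mid\alpha_i=a\}$. This gives
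$$(Qv)^TX(\mu)Qv=\mu^av^TM(\mu)v=o(\mu^a),$$
so $\alpha(Qv)>a$. Then $Qv$ lies in the span of the $q_i$ with $\alpha_i>a$, a contradiction. Therefore $M\succ0$.

By (3), $Q^TX(\mu)Q$ converges to the principal block of $M$ on $\{i\mid\alpha_i=0\}$, padded with zeros. Likewise, $Q^TS(\mu)Q=\mu D_\mu^{-1}M(\mu)^{-1}D_\mu^{-1}$ converges to the padded block of $M^{-1}$ on $\{i\mid\alpha_i=1\}$. The limit is an MC solution, which proves the last claim. □

Let $\mathcal Q$ be the compact manifold of matrices $Q\Theta$, where $\Theta$ is orthogonal and $\Theta_{ij}=0$ whenever $\alpha_i\ne\alpha_j$. Such a $\Theta$ commutes with $D_\mu$, so every member of $\mathcal Q$ can serve as $Q$ in Lemma 1.

We give the position $(i,j)$ the *weight* $w_{ij}:=(\alpha_i+\alpha_j)/2$, and we let $W$ be the set of weights. For $H\in\mathbb S^n$, the matrix $H_w$ keeps the entries of weight $w$ and is zero elsewhere. The subspaces $\mathbb S_{\le w}$ and $\mathbb S_{\ge w}$ consist of the symmetric matrices supported on weights at most $w$ and at least $w$, respectively. In particular, $\mathbb S_{\le0}$ is the $\mathcal B$ block and $\mathbb S_{\ge1}$ is the $\mathcal N$ block. Finally, $\kappa>0$ denotes the smallest distance between distinct members of $W\cup\{0,1\}$.

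## 3. The limits of spectral rounding

A *spectral procedure* starts from a finite list of real numbers and performs finitely many steps, which may be chosen adaptively. Each step appends one of the following to the list:

1. a rational constant, the result of an arithmetic operation on listed numbers, or the square root of a positive listed number;
2. the eigenvalues of a symmetric matrix, of any order, with listed entries;
3. the central solution of an LO problem with independent constraints and primal and dual interior points, whose data and barrier parameter are listed.

Orthonormal eigenvectors are then available through Gaussian elimination and Gram–Schmidt orthogonalization. So are singular value decompositions, matrix square roots, and solutions of least square problems. With eigenvectors computed in this way, the rounding procedure of [18] is a spectral procedure.

**Lemma 2.** *Let $\mathbb F\subseteq\mathbb R$ be a field with $\sqrt[3]2\notin\mathbb F$. A spectral procedure that starts from elements of $\mathbb F$ never produces $\sqrt[3]2$.*

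*Proof.* We first show that the numbers produced by one step are algebraic over $\mathbb F$ and have only real conjugates over $\mathbb F$. For steps 1 and 2, they are roots of a polynomial over $\mathbb F$ whose roots are all real.

For step 3 the fact is classical [23, 6], and we recall the argument. The central solution is a nonsingular zero of
$$Ax=b,\qquad A^Ty+s=c,\qquad x_is_i=\mu,$$
so it is algebraic over $\mathbb F$. Its conjugates solve the same equations. For any complex solution, $\operatorname{Im}x\in\operatorname{Null}(A)$ and $\operatorname{Im}s\in\mathcal R(A^T)$. Hence
$$0=(\operatorname{Im}x)^T\operatorname{Im}s=-\mu\sum_i\frac{(\operatorname{Im}x_i)^2}{|x_i|^2},$$
so $x$ is real, and then so are $s$ and $y$.

Thus the output of the step lies in a normal extension $\mathbb F'\subseteq\mathbb R$ of $\mathbb F$. The polynomial $t^3-2$ is irreducible over $\mathbb F$. If it had a root in $\mathbb F'$, it would split in $\mathbb F'$, which is impossible because two of its roots are not real. The claim follows by induction on the number of steps. □

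It remains to find a problem whose optimal solution involves $\sqrt[3]2$ while its central solutions do not. Let $b=(1,0)^T$ and

$$C=\begin{bmatrix}0&-4&0\\-4&0&0\\0&0&1\end{bmatrix},\quad A^1=\begin{bmatrix}1&0&0\\0&0&0\\0&0&0\end{bmatrix},\quad A^2=\begin{bmatrix}0&0&1\\0&-2&0\\1&0&0\end{bmatrix}.\tag{4}$$

**Theorem 3.** *Problem (4) satisfies Assumptions 1 and 2, and it has a unique optimal solution, which is strictly complementary. Let a spectral procedure start from its data and its central solutions at finitely many rational values $\mu>0$. Then the procedure produces none of $X^*$, $y^*$, $S^*$, and no basis of $\mathcal B$ or $\mathcal N$.*

*Proof.* Put $h:=-y_1-y_2^2-8/y_2$. By taking a Schur complement, $S\succeq0$ if and only if $y_2>0$ and $h\ge0$. Moreover, $\det S=2y_2h$. The function $y_1+\mu\log\det S$ is therefore maximized when $h=\mu$ and $y_2$ is the positive root of
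$$f_\mu(t):=t^3-\tfrac\mu2t-4.$$
So central solutions exist, and the assumptions hold. All entries of the central solution lie in $\mathbb Q(\mu,y_2(\mu))$.

Let $a:=\sqrt[3]2$. Minimizing $y_2^2+8/y_2$ gives the unique dual solution $y^*=(-6a,a^2)^T$. The null space of $S^*$ is spanned by $x:=(1,a,a^2)^T$, and so $X^*=xx^T$. Each object listed in the theorem yields $a$ by arithmetic operations. By Lemma 2, it suffices to show that $a$ does not lie in the splitting field $\mathbb E$ of $f_{\mu_1}\cdots f_{\mu_k}$, for rational $\mu_1,\dots,\mu_k>0$.

The discriminant of $f_\mu$ is $\Delta_\mu=\mu^3/2-432$. If $\mu$ is rational and $\Delta_\mu=-3w^2$ with $w\in\mathbb Q$, then $(\xi,\eta)=(-\mu/6,w/6)$ is a rational point of
$$\eta^2=\xi^3+4.$$
This elliptic curve has rank $0$ and torsion of order $3$, so its only affine rational points are $(0,\pm2)$, see [3, Table 1, curve 108A1]. Hence no $\Delta_{\mu_j}$ has the form $-3w^2$. In particular, none is zero.

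The Galois group $\mathsf G$ of $\mathbb E/\mathbb Q$ embeds in $\mathsf S_3^k$. Let $\varepsilon_j:\mathsf G\to\{\pm1\}$ be the sign on the $j$th factor. It describes the action of $\mathsf G$ on $\sqrt{\Delta_{\mu_j}}$. Suppose that $a\in\mathbb E$. Then the action on the roots of $t^3-2$ gives a surjection $\pi:\mathsf G\to\mathsf S_3$, whose sign $\varepsilon$ describes the action on $\sqrt{-3}$.

Let $\mathsf H:=\mathsf G\cap\mathsf A_3^k$. Since $\mathsf H$ is a $3$-group and $\mathsf G/\mathsf H$ is a $2$-group, $\pi(\mathsf H)=\mathsf A_3$. Under conjugation by $\mathsf G$, the group $\mathsf A_3^k$ is a direct sum of one-dimensional modules over $\mathbb Z/3\mathbb Z$ with characters $\varepsilon_1,\dots,\varepsilon_k$. Its submodule $\mathsf H$ has the quotient $\pi(\mathsf H)$, with character $\varepsilon$. By the Jordan–Hölder theorem, $\varepsilon=\varepsilon_j$ for some $j$. Then $\sqrt{\Delta_{\mu_j}}/\sqrt{-3}$ is rational, a contradiction. □

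**Remark 1.** Allowing real radicals of every order does not give a procedure that is exact for all problems and all small $\mu$. Consider maximizing $y_1-4y_2$ subject to
$$\begin{bmatrix}-y_1&y_2&1&1\\y_2&2&0&0\\1&0&y_2&0\\1&0&0&y_2+1\end{bmatrix}\succeq0.$$
Let $g(t):=t+4-t^{-2}-(t+1)^{-2}$. As above, $y_2^*$ is the positive zero of $g$, and $y_2(\mu)$ solves $g(t)=\mu(t^{-1}+(t+1)^{-1})$. Rational values $t>y_2^*$ thus give rational central solutions with arbitrarily small $\mu$.

The quintic $t^2(t+1)^2g(t)$ reduces modulo $2$ to the irreducible polynomial $t^5+t^3+1$. It has one root in $(0,\infty)$ and none in $[-1,0]$. It has two in $(-\infty,-1)$, where $g$ is strictly concave, tends to $-\infty$ at both ends, and has $g(-2)>0$. Hence complex conjugation acts as a transposition, and the Galois group is $\mathsf S_5$. After a real normal extension, the group is a normal subgroup containing this transposition. After adjoining a real radical, it contains $\mathsf A_5$ and this transposition. So the group remains $\mathsf S_5$, and $y_2^*$ is never reached.

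## 4. An exact rounding procedure

We now allow one central solution of a problem with $2\times2$ blocks. Section 4.1 contains the main construction: such a central solution gives an exact root of a quadratic system, once a good approximation of a regular root is known. Sections 4.2 and 4.3 supply the system and the approximation.

### 4.1. Auxiliary centering problem

Arithmetic circuits have been encoded in semidefinite constraints before [22]. There, the equations are enforced on the boundary of the cone, and a barrier term moves the solution away from them. We instead encode the equations by conditions $Z^+Z^-=I$, which hold in the interior. These are the equality cases of the standard primal-dual barrier inequality, see e.g. [5]. The difficulty is to make the resulting function convex.

An *elementary system* in $t\in\mathbb R^K$ has, for each $j=1,\dots,K$, one equation of one of the forms

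$$t_j=c_{j0}+c_{j1}t_{k(j,1)}+c_{j2}t_{k(j,2)},\tag{5a}$$

$$t_j=c_{j0}\,t_{k(j,1)}\,t_{k(j,2)}.\tag{5b}$$

We require that all coefficients lie in $[-\frac18,\frac18]$, and that each index $k$ equals $k(j,\nu)$ for exactly two pairs $(j,\nu)$. If some equations (5a) have only one operand and each variable occurs at most twice on the right, then the last requirement can be met by inserting operands with coefficient zero. The right hand sides map $[-1,1]^K$ into $[-\frac38,\frac38]^K$, so a solution in this cube exists by Brouwer's theorem.

For each $j$, introduce three variables $v_j=(h_j,e_{j1},e_{j2})$ and three linear functions $R_jv_j=(p_j,d_{j1},d_{j2})$, where

$$R_jv_j:=\begin{cases}\big(c_{j0}h_j+2c_{j1}e_{j1}+2c_{j2}e_{j2},\ \tfrac12h_j,\ \tfrac12h_j\big)&\text{in case (5a)},\\[2pt]\big(4c_{j0}e_{j2},\ \tfrac12h_j,\ \tfrac12e_{j1}\big)&\text{in case (5b)}.\end{cases}\tag{6}$$

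In both cases $\|R_jv_j\|^2\le\frac23\|v_j\|^2$. In the first case this follows from the Cauchy–Schwarz inequality and $\frac9{64}+\frac12<\frac23$.

For each $k$, let $d^k,e^k\in\mathbb R^2$ collect, in the same order, the $d_{j\nu}$ and the $e_{j\nu}$ with $k(j,\nu)=k$. Define

$$\Gamma(h,d):=\begin{bmatrix}h+d_1&d_2\\d_2&h-d_1\end{bmatrix},\qquad Z_k^\pm(v):=\Gamma(h_k\pm p_k,\ e^k\pm d^k).\tag{7}$$

These matrices are linear in $v=(v_1,\dots,v_K)$. Since $\langle\Gamma(h,d),\Gamma(h',d')\rangle=2(hh'+d^Td')$, the quadratic form

$$q(v):=\sum_k\langle Z_k^+(v),Z_k^-(v)\rangle=2\sum_j\big(\|v_j\|^2-\|R_jv_j\|^2\big)\tag{8}$$

satisfies $\frac23\|v\|^2\le q(v)\le2\|v\|^2$. By completing squares, write $q(v)=\sum_{i=1}^{3K}\ell_i(v)^2/\delta_i$ with linear forms $\ell_i$ and numbers $\delta_i>0$. The *auxiliary problem* is

$$\max\Big\{-\sum_{i=1}^{3K}s_i\ \Big|\ Z_k^\pm(v)\succeq0\ \ (k\le K),\quad\begin{bmatrix}s_i&\ell_i(v)\\\ell_i(v)&\delta_i\end{bmatrix}\succeq0\ \ (i\le3K)\Big\}.\tag{9}$$

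It has the form (D), with $5K$ diagonal blocks of order two. Its data are obtained from the coefficients in (5) by arithmetic operations.

At barrier parameter $1$, optimizing the barrier function of (9) over $s$ gives $s_i=1+\ell_i(v)^2/\delta_i$. Up to a constant, what remains is to minimize the strongly convex function

$$\Phi(v):=q(v)-\sum_k\log\det Z_k^+(v)-\sum_k\log\det Z_k^-(v)$$

over the set where all $Z_k^\pm(v)\succ0$.

**Lemma 4.** *Let $\bar t\in[-1,1]^K$ solve an elementary system. Then (9) satisfies Assumptions 1 and 2, and its central solution at barrier parameter $1$ has $h_j>0$ and*
$$p_j/h_j=\bar t_j,\qquad j=1,\dots,K.$$
*At this point, the eigenvalues of the Hessian of $\Phi$ lie in $[\frac43,124]$.*

*Proof.* Apply $\lambda-\log\lambda\ge1$ to the eigenvalues of $Z_k^+Z_k^-$. This gives $\Phi\ge2K$, with equality if $Z_k^+Z_k^-=I$ for all $k$. We construct a point where equality holds.

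For any $h\in\mathbb R^K$, define $d_{j1},e_{j1},d_{j2},e_{j2}$, in this order, by (6) and
$$e_{j\nu}:=\bar t_{k(j,\nu)}\,d_{j\nu}.$$
Then $e^k=\bar t_kd^k$, and (5) and (6) give $p_j=\bar t_jh_j$. Consequently,
$$Z_k^+=(1+\bar t_k)\Gamma(h_k,d^k),\qquad Z_k^-=(1-\bar t_k)\Gamma(h_k,-d^k),$$
$$Z_k^+Z_k^-=(1-\bar t_k^{\,2})(h_k^2-\|d^k\|^2)\,I.$$
We therefore need
$$h_k^2=\frac1{1-\bar t_k^{\,2}}+\|d^k\|^2,\qquad k=1,\dots,K.$$
Each $d_{j\nu}$ equals $h_j$ times a fixed number of absolute value at most $\frac12$. Thus these equations are linear in $h_1^2,\dots,h_K^2$, and the matrix on the right is nonnegative with row sums at most $\frac12$. Since $|\bar t_k|\le\frac38$, the Neumann series gives a solution with $1\le h_k^2\le\frac{128}{55}$.

Take $h_k>0$. Then $h_k>\|d^k\|$, so $Z_k^\pm\succ0$, and we have found the unique minimizer of $\Phi$. The blocks of (9) determine $(v,s)$, which gives Assumption 1. The inverse of the slack matrix at the minimizer is primal feasible, which gives Assumption 2.

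At the minimizer, $Z_k^+$ and $Z_k^-$ are inverse to each other, and their eigenvalues are at most $\frac{11}8\cdot2h_k<\sqrt{18}$. So the second derivative of the logarithmic terms in a direction $v'$ lies between $0$ and
$$18\sum_k\big(\|Z_k^+(v')\|^2+\|Z_k^-(v')\|^2\big)=72\sum_j\big(\|v'_j\|^2+\|R_jv'_j\|^2\big)\le120\|v'\|^2.$$
The Hessian of $q$ has its eigenvalues in $[\frac43,4]$, and the last claim follows. □

We apply Lemma 4 to a system in $u\in\mathbb R^r$ of the form

$$u=c+G(u),\qquad G_i(u)=\sum_{k,l=1}^rg_{ikl}u_ku_l.\tag{10}$$

**Theorem 5.** *For every $r$ there is a rational $\theta_r>0$ with the following property. Let $\rho>0$ satisfy*

$$|c_i|\le\rho/8,\qquad\rho|g_{ikl}|\le\theta_r/8\qquad\text{for all }i,k,l,\tag{11}$$

*and let $\bar u$ solve (10) with $\|\bar u\|_\infty\le\rho$. From $c$, $G$, and $\rho$ one can construct, in $\mathcal O(r^3)$ arithmetic operations, a problem (9) with $\mathcal O(r^3)$ blocks whose central solution at barrier parameter $1$ satisfies $\bar u_i=\rho\,p_i/h_i$ for $i=1,\dots,r$.*

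*Proof.* A homogeneous quadratic map $\hat G:\mathbb R^r\to\mathbb R^r$ with coefficients in $[-1,1]$ can be evaluated at $x$ by the following circuit. A binary tree of copying gates makes $2r^2$ copies of each input $x_k$. Next, $r^3$ product gates compute $x_kx_l$, once for each $i$. Finally, for each $i$, a binary tree of linear gates forms $\hat G_i(x)$.

There are $\mathcal O(r^3)$ gates. Each is a product of two values, or a linear combination of at most two values with coefficients in $[-1,1]$. Every value is used at most twice, and the output values are not used. The shape of the circuit depends only on $r$.

Assign the scale $1$ to each input. A linear gate gets $\frac18$ of the smallest scale of its operands, and a product gate gets $\frac18$ of the product of their scales. Let $\theta_r$ be the smallest scale that occurs. For each input and each gate, introduce a variable $t_j$ equal to its value times its scale, numbering the inputs first. The gate equations then have the form (5), with coefficients in $[-\frac18,\frac18]$.

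Take $\hat G:=8\rho G/\theta_r$ and $x:=u/\rho$. Then (10) reads
$$t_i=\frac{c_i}\rho+\frac{\theta_r}{8\theta^{(i)}}\,t_{o(i)},\qquad i=1,\dots,r,$$
where $o(i)$ is the $i$th output gate and $\theta^{(i)}\ge\theta_r$ is its scale. By (11), these equations and the gate equations form an elementary system. The solution induced by $\bar u$ has its input variables in $[-1,1]$, and by induction along the circuit the same holds for the gate variables. Lemma 4 completes the proof. □

**Remark 2.** The central solution of (9) has $\sum_is_i=3K+q(v)=5K$. Hence it is also the analytic center of the bounded set obtained by adding $\sum_is_i\le5K+1$ to the constraints of (9).

### 4.2. Quadratic equations for the optimal partition

The optimality conditions cannot be used directly in Theorem 5, because their Jacobian may be singular. As in deflation methods [14], we add unknowns and equations. The added equations record which combinations of the constraint matrices vanish below each weight. For $w\in W$, let

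$$\mathcal Y_w:=\{\eta\in\mathbb R^m\mid Q^T\mathcal A^*(\eta)Q\in\mathbb S_{\ge w}\},\qquad m_w:=\dim\mathcal Y_w.$$

These spaces do not depend on the choice of $Q\in\mathcal Q$. Consider the system

$$\begin{aligned}&P^TP=I,\qquad\mathcal A(X)=b,\qquad XP=PU,\qquad(C-\mathcal A^*(y))P=PV,\\&\mathcal A^*(\eta^{w,k})P=PH^{w,k},\qquad w\in W,\quad k=1,\dots,m_w.\end{aligned}\tag{12}$$

The unknowns are $P\in\mathbb R^{n\times n}$, $X\in\mathbb S^n$, $y,\eta^{w,k}\in\mathbb R^m$, $U\in\mathbb S_{\le0}$, $V\in\mathbb S_{\ge1}$, and $H^{w,k}\in\mathbb S_{\ge w}$. We collect their free entries in a vector $z$ and write (12) as $F(z)=0$. The map $F$ has degree two, and there are $\mathcal O(mn^4)$ unknowns and equations.

Let $\mathcal M$ be the set of zeros of $F$ with $P\in\mathcal Q$. For such $P$, the equations say that $\eta^{w,k}\in\mathcal Y_w$ and that $X$ and $y$ lie in the nonempty affine spaces
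$$\mathcal E_P:=\{X\mid\mathcal A(X)=b,\ Q^TXQ\in\mathbb S_{\le0}\},$$
$$\mathcal E_D:=\{y\mid Q^T(C-\mathcal A^*(y))Q\in\mathbb S_{\ge1}\}.$$
The remaining unknowns are smooth functions of $P$, $X$, $y$, and the $\eta^{w,k}$. So $\mathcal M$ is a closed smooth manifold, namely a graph over the product of $\mathcal Q$ and an affine space. A point of $\mathcal M$ gives an MC solution whenever the $\mathcal B$ block of $U$ and the $\mathcal N$ block of $V$ are positive definite.

**Lemma 6.** *Let $z\in\mathcal M$ be such that $\eta^{w,1},\dots,\eta^{w,m_w}$ is a basis of $\mathcal Y_w$ for every $w$. Then $\operatorname{Null}(DF(z))$ is the tangent space $T_z\mathcal M$.*

*Proof.* Tangent vectors lie in the null space, since $F$ vanishes on $\mathcal M$. For the converse, change coordinates orthogonally so that $P=Q=I$. Put $S:=C-\mathcal A^*(y)$ and $\mathcal L:=\operatorname{Null}(\mathcal A)$, so that $\mathcal L^\perp=\mathcal R(\mathcal A^*)$.

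Let $DF(z)\dot z=0$. Then $\Omega:=\dot P$ is skew-symmetric, $\dot X\in\mathcal L$, and
$$\begin{aligned}\dot X&=\Omega X+X\Omega^T+\dot U,\\\dot V&=\Omega^TS+S\Omega-\mathcal A^*(\dot y),\\\dot H^{w,k}&=\Omega^TH^{w,k}+H^{w,k}\Omega+\mathcal A^*(\dot\eta^{w,k}).\end{aligned}\tag{13}$$
Let $\Xi$ keep the entries $\Omega_{ij}$ with $\alpha_i>\alpha_j$ and be zero elsewhere. Define $\Psi(H):=\Xi H+H\Xi^T$, whose adjoint is $\Psi^*(H)=\Xi^TH+H\Xi$. The part $\Omega-\Xi$ does not raise weights in the first line of (13), and it does not lower them in the other two. Since the $H^{w,k}$ span $\mathcal L^\perp\cap\mathbb S_{\ge w}$, we obtain

$$\begin{gathered}\Psi(X)\in\mathcal L+\mathbb S_{\le0},\qquad\Psi^*(S)\in\mathcal L^\perp+\mathbb S_{\ge1},\\\Psi^*(\mathcal L^\perp\cap\mathbb S_{\ge w})\subseteq\mathcal L^\perp+\mathbb S_{\ge w}\quad(w\in W).\end{gathered}\tag{14}$$

We show that $\Xi=0$. Define
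$$\mathcal G:=\operatorname{span}\{H_w\mid w\in W,\ H\in\mathcal L\cap\mathbb S_{\le w}\},$$
$$\mathcal G':=\operatorname{span}\{H_w\mid w\in W,\ H\in\mathcal L^\perp\cap\mathbb S_{\ge w}\}.$$
Counting dimensions weight by weight gives $\dim\mathcal G=\dim\mathcal L$ and $\dim\mathcal G'=\dim\mathcal L^\perp$. For $H\in\mathcal L\cap\mathbb S_{\le w}$ and $H'\in\mathcal L^\perp\cap\mathbb S_{\ge w}$ we have $\langle H_w,H'_w\rangle=\langle H,H'\rangle=0$. Therefore $\mathcal G'=\mathcal G^\perp$.

Let $H\in\mathcal L^\perp\cap\mathbb S_{\ge w}$. Since $X(\mu)-X=D_\mu(M(\mu)-X)D_\mu$ lies in $\mathcal L$, we have
$$0=\mu^{-w}\langle H,X(\mu)-X\rangle=\sum_{w'\ge w}\mu^{w'-w}\langle H_{w'},M(\mu)-X\rangle\to\langle H_w,M-X\rangle.$$
Similarly, $S(\mu)-S=\mu D_\mu^{-1}(M(\mu)^{-1}-S)D_\mu^{-1}$ lies in $\mathcal L^\perp$. Pairing it with $H\in\mathcal L\cap\mathbb S_{\le w}$ and dividing by $\mu^{1-w}$ gives $\langle H_w,M^{-1}-S\rangle=0$ in the limit. Thus

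$$M-X\in\mathcal G,\qquad M^{-1}-S\in\mathcal G'.\tag{15}$$

Suppose that $\Xi\ne0$. Let $d>0$ be the largest value of $(\alpha_i-\alpha_j)/2$ with $\Xi_{ij}\neq0$, and let $\Xi_0$ keep the entries that attain it. Define $\Psi_0$ from $\Xi_0$ as above. Then $\Psi_0$ raises weights by exactly $d$ and $\Psi_0^*$ lowers them by exactly $d$, while $\Psi-\Psi_0$ and its adjoint shift weights by less than $d$.

For $H\in\mathcal L^\perp\cap\mathbb S_{\ge w}$, (14) gives a matrix in $\mathcal L^\perp$ that agrees with $\Psi^*(H)$ in all weights below $w$. This matrix lies in $\mathbb S_{\ge w-d}$, and its part of weight $w-d$ is $\Psi_0^*(H_w)$. Hence $\Psi_0^*(\mathcal G')\subseteq\mathcal G'$, and by taking adjoints, $\Psi_0(\mathcal G)\subseteq\mathcal G$. In the same way, the first two relations in (14) give $\Psi_0(X)\in\mathcal G$ and $\Psi_0^*(S)\in\mathcal G'$.

With (15), we conclude that $\Psi_0(M)\in\mathcal G$ and $\Psi_0^*(M^{-1})\in\mathcal G^\perp$. Since $\Psi_0^*(M^{-1})=M^{-1}\Psi_0(M)M^{-1}$,
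$$0=\langle\Psi_0(M),\Psi_0^*(M^{-1})\rangle=\|M^{-1/2}\Psi_0(M)M^{-1/2}\|^2.$$
So $M^{-1/2}\Xi_0M^{1/2}$ is skew-symmetric. It is also nilpotent, because $\Xi_0$ is strictly triangular. Hence it is zero, a contradiction.

Thus $\Xi=0$, and $\Omega$ is tangent to $\mathcal Q$. Now (13) shows that $\dot X$ and $\dot y$ are parallel to $\mathcal E_P$ and $\mathcal E_D$, and that $\dot\eta^{w,k}\in\mathcal Y_w$. It also determines the remaining components of $\dot z$ from these. Therefore $\dot z\in T_z\mathcal M$. □

### 4.3. Setting up the equations from an interior solution

Let $(X^\circ,y^\circ,S^\circ)\in\mathcal C(\beta)$, let $\mu:=\langle X^\circ,S^\circ\rangle/n$, and let $\tau>1$ be a threshold. Compute
$$X^\circ=P^\circ\operatorname{diag}(\lambda_1,\dots,\lambda_n)(P^\circ)^T,$$
with $P^\circ$ orthogonal and $\lambda_1\ge\dots\ge\lambda_n$.

To write down (12) we do not need the values $\alpha_i$. We need only the order of the weights, the indices with $\alpha_i=0$ or $\alpha_i=1$, and the numbers $m_w$. We read off the first two from the tests

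$$\begin{gathered}w_{ij}\ge w_{kl}\iff\lambda_i\lambda_j\le\tau\lambda_k\lambda_l,\\\alpha_i=0\iff\lambda_i\ge1/\tau,\qquad\alpha_i=1\iff\lambda_i\le\tau\mu.\end{gathered}\tag{16}$$

For each $w$, consider the linear map that sends $\eta\in\mathbb R^m$ to the part of $(P^\circ)^T\mathcal A^*(\eta)P^\circ$ of weight less than $w$. Among its $m$ right singular vectors, select those with singular value below $1/\tau$. Their number is our value for $m_w$, and the vectors are our approximations of the $\eta^{w,k}$.

Let $z^\circ$ consist of $P^\circ$, $X^\circ$, $y^\circ$, these vectors, and the orthogonal projections of
$$(P^\circ)^TX^\circ P^\circ,\qquad(P^\circ)^TS^\circ P^\circ,\qquad(P^\circ)^T\mathcal A^*(\eta^{w,k})P^\circ$$
onto $\mathbb S_{\le0}$, $\mathbb S_{\ge1}$, and $\mathbb S_{\ge w}$, respectively.

In the next two lemmas, all constants and the meaning of "sufficiently large" depend only on the problem data and on $\beta$.

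**Lemma 7.** *There is a compact set $\mathcal K\subseteq\mathcal M$ on which the hypothesis of Lemma 6 holds and the $\mathcal B$ block of $U$ and the $\mathcal N$ block of $V$ are positive definite, with the following property. If $\tau$ is sufficiently large and $\mu\le\tau^{-2/\kappa}$, then the tests above recover (12) correctly, and $\operatorname{dist}(z^\circ,\mathcal K)=\mathcal O(\tau^{-2})$.*

*Proof.* By (2), $\langle X^\circ,S(\mu)\rangle+\langle X(\mu),S^\circ\rangle=2n\mu$. Hence $X^\circ\preceq2nX(\mu)$ and $S^\circ\preceq2nS(\mu)$. Furthermore,
$$X^\circ\succeq\beta\mu(S^\circ)^{-1}\succeq\tfrac\beta{2n}X(\mu),$$
and likewise $S^\circ\succeq\frac\beta{2n}S(\mu)$. Lemma 1 now gives

$$Q^TX^\circ Q\asymp D_\mu^2,\qquad Q^TS^\circ Q\asymp\mu D_\mu^{-2}.\tag{17}$$

In particular, $\lambda_i\asymp\mu^{\alpha_i}$. Each of the quantities $\lambda_i\lambda_j/(\lambda_k\lambda_l)$, $1/\lambda_i$, and $\lambda_i/\mu$ is $\mathcal O(1)$ when the corresponding left hand statement in (16) is true. Otherwise it is at least a constant times $\mu^{-\kappa}\ge\tau^2$. This proves (16) for large $\tau$.

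Let $\Theta:=Q^TP^\circ$. The diagonal entries of $Q^TX^\circ Q$ and of its inverse give
$$\sum_j\Theta_{ij}^2\lambda_j=\mathcal O(\mu^{\alpha_i}),\qquad\sum_j\Theta_{ij}^2\lambda_j^{-1}=\mathcal O(\mu^{-\alpha_i}).$$
Hence $|\Theta_{ij}|=\mathcal O(\mu^{|\alpha_i-\alpha_j|/2})$. When $\alpha_i\ne\alpha_j$, the exponent equals $|w_{ii}-w_{ij}|\ge\kappa$, so this entry is $\mathcal O(\tau^{-2})$. Dropping these entries and replacing the diagonal blocks of $\Theta$ by their orthogonal polar factors yields $\bar Q\in\mathcal Q$ with $\|P^\circ-\bar Q\|=\mathcal O(\tau^{-2})$.

With $\bar Q$ in place of $P^\circ$, the linear map used to find $m_w$ has null space $\mathcal Y_w$, and its singular values do not depend on $\bar Q$. The map actually used differs from it by $\mathcal O(\tau^{-2})$. So $m_w$ of its singular values are $\mathcal O(\tau^{-2})$, and the others are bounded away from zero. Thus $m_w$ is found correctly, and the selected vectors are within $\mathcal O(\tau^{-2})$ of an orthonormal basis of $\mathcal Y_w$.

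By (17), the entries of weight $w$ in $Q^TX^\circ Q$ and $Q^TS^\circ Q$ are $\mathcal O(\mu^w)$ and $\mathcal O(\mu^{1-w})$, respectively. So $X^\circ$ and $y^\circ$ satisfy the fixed, consistent linear systems defining $\mathcal E_P$ and $\mathcal E_D$ up to $\mathcal O(\tau^{-2})$. They are therefore within $\mathcal O(\tau^{-2})$ of points $\bar X\in\mathcal E_P$ and $\bar y\in\mathcal E_D$. Again by (17), the $\mathcal B$ block of $\bar X$ and the $\mathcal N$ block of $C-\mathcal A^*(\bar y)$ have their eigenvalues in a fixed compact interval of $(0,\infty)$.

Let $\mathcal K$ consist of the points of $\mathcal M$ that satisfy these eigenvalue bounds and have orthonormal $\eta^{w,1},\dots,\eta^{w,m_w}$ for each $w$. This set has all the required properties. □

Next we reduce (12) to a square system on an affine slice through $z^\circ$. Slicing at the approximate solution is also used in [13]. Let $\Sigma$ be the diagonal matrix of those singular values of $DF(z^\circ)$ that are at least $1/\tau$, and let $r$ be its order. Let $E_L$ and $E_R$ contain the corresponding left and right singular vectors, and let $F_2$ be the homogeneous quadratic part of $F$. Then the equation $E_L^TF(z^\circ+E_Ru)=0$ is equivalent to (10) with

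$$c:=-\Sigma^{-1}E_L^TF(z^\circ),\qquad G(u):=-\Sigma^{-1}E_L^TF_2(E_Ru),\tag{18}$$

where we take $g_{ikl}=g_{ilk}$.

**Lemma 8.** *If $\tau$ is sufficiently large and $\mu\le\tau^{-2/\kappa}$, then $\|c\|=\mathcal O(\tau^{-2})$ and $|g_{ikl}|=\mathcal O(1)$. Moreover, (10) has a solution $\bar u$ with $\|\bar u\|=\mathcal O(\tau^{-2})$ and $z^\circ+E_R\bar u\in\mathcal M$.*

*Proof.* Choose $\bar z\in\mathcal K$ within $\mathcal O(\tau^{-2})$ of $z^\circ$. By Lemma 6, the rank of $DF$ on $\mathcal K$ equals the codimension of $\mathcal M$. By compactness, its nonzero singular values on $\mathcal K$ are bounded away from zero. Since $DF(z^\circ)-DF(\bar z)=\mathcal O(\tau^{-2})$, it follows that $r$ is the codimension of $\mathcal M$ and that $\|\Sigma^{-1}\|=\mathcal O(1)$. Together with $F(z^\circ)=\mathcal O(\tau^{-2})$, this gives the bounds on $c$ and $G$.

Let the columns of $E_0$ be an orthonormal basis of $\mathcal R(E_R)^\perp$. For a unit vector $\zeta\in T_{\bar z}\mathcal M$ we have
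$$\|\Sigma E_R^T\zeta\|\le\|DF(z^\circ)\zeta\|=\mathcal O(\tau^{-2}),$$
so $\|E_0^T\zeta\|\ge\frac12$ for large $\tau$. Consider the map $z\mapsto E_0^T(z-z^\circ)$ from $\mathcal M$ to a space of the same dimension. At $\bar z$ its value is $\mathcal O(\tau^{-2})$, and its differential has an inverse of operator norm at most $2$. Its second derivatives are uniformly bounded in finitely many charts covering $\mathcal K$. The inverse function theorem therefore gives a zero $\tilde z\in\mathcal M$ within $\mathcal O(\tau^{-2})$ of $\bar z$, with uniform constants. If $\dim\mathcal M=0$, we simply take $\tilde z=\bar z$.

Then $\tilde z=z^\circ+E_R\bar u$ with $\|\bar u\|=\mathcal O(\tau^{-2})$, and $F(\tilde z)=0$ implies (10). □

### 4.4. Rounding procedure

The pieces combine as follows.

---

**Algorithm 1** Exact rounding procedure for SDO

**Input** $(X^\circ,y^\circ,S^\circ)\in\mathcal C(\beta)$ and a threshold $\tau>1$.

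**Do**

1. Form the system (12) and the point $z^\circ$ as in Section 4.3.
2. Compute $c$ and $G$ from (18), and set $\rho:=1/\tau$. If (11) fails, stop without output.
3. Construct the auxiliary problem (9) as in Theorem 5.
4. Take its central solution at barrier parameter $1$, and set $u_i:=\rho\,p_i/h_i$ for $i=1,\dots,r$.

**Return** the components $X$ and $y$ of $z^\circ+E_Ru$, and $S:=C-\mathcal A^*(y)$.

---

**Theorem 9.** *Let Assumptions 1 and 2 hold, and let $0<\beta\le1$. There is a number $\tau_0$, depending only on the data and on $\beta$, such that Algorithm 1 returns an exact MC solution whenever*
$$\tau\ge\tau_0\qquad\text{and}\qquad\mu:=\langle X^\circ,S^\circ\rangle/n\le\tau^{-2/\kappa}.$$
*In particular, with $\tau=\lceil\log_2(1/\mu)\rceil$ it does so for all sufficiently small $\mu$. The algorithm uses polynomially many arithmetic operations, comparisons, and square roots, $\mathcal O(n^2)$ symmetric eigenvalue decompositions of polynomial order, and one central solution of a problem with $\mathcal O(m^3n^{12})$ blocks of order two.*

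*Proof.* Let $\bar u$ be given by Lemma 8. For large $\tau$, the bounds in that lemma imply (11) and $\|\bar u\|_\infty\le\rho$. By Theorem 5, step 4 yields $u=\bar u$. So $z^\circ+E_Ru$ lies in $\mathcal M$, within $\mathcal O(\tau^{-2})$ of $\mathcal K$. For large $\tau$, the $\mathcal B$ block of its component $U$ and the $\mathcal N$ block of its component $V$ are positive definite. Hence the output is feasible, with $\mathcal R(X)=\mathcal B$ and $\mathcal R(S)=\mathcal N$, and it is an MC solution.

Steps 1 and 2 use at most $|W|+2=\mathcal O(n^2)$ eigenvalue or singular value decompositions. Since $r=\mathcal O(mn^4)$, the remaining counts follow from Theorem 5. □

**Remark 3.** Apart from the centering in step 4, Algorithm 1 is a spectral procedure. By Theorem 3, this centering cannot be replaced by any finite number of centerings with blocks of order one, whatever their size. In this sense the block order two is optimal.

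Eigenvalue decompositions serve only to find the discrete data and a starting point. For rational problems, the whole irrational part of an MC solution can be supplied by the auxiliary central solution.

**Corollary 10.** *(a) Let (P) and (D) have rational data and satisfy Assumptions 1 and 2. Then there is a problem (9) with rational data and $\mathcal O(m^3n^{12})$ blocks such that an MC solution is a rational function, with rational coefficients, of its central solution at barrier parameter $1$.*

*(b) Every real algebraic number is such a function of the central solution of some problem (9) with rational data.*

*Proof.* (a) The map $F$ has rational coefficients. Fix $\bar z\in\mathcal K$, let $r$ be the rank of $DF(\bar z)$, and let $E_L^TDF(\bar z)E_R$ be a nonsingular $r\times r$ submatrix, where $E_L$ and $E_R$ now consist of coordinate vectors. By Lemma 6, $\mathcal R(E_R)$ is complementary to $T_{\bar z}\mathcal M$. So for rational $z'$ near $\bar z$, the slice $z'+\mathcal R(E_R)$ meets $\mathcal M$ at a point $z'+E_R\bar u$, where $\bar u\to0$ as $z'\to\bar z$. For $z'$ close to $\bar z$, this point gives an MC solution.

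Multiply $E_L^TF(z'+E_Ru)=0$ by the inverse of $E_L^TDF(z')E_R$. The result has the form (10) with rational coefficients. As $z'\to\bar z$, we have $c\to0$ while $G$ stays bounded. Choose a small rational $\rho$, then choose $z'$ close enough to $\bar z$, and apply Theorem 5.

(b) Let $\xi$ have the minimal polynomial $\sum_{i=0}^df_it^i$. Since $\xi$ is a simple root, $(\xi,\dots,\xi^d)$ is a nonsingular zero of
$$z_{i+1}=z_1z_i\quad(1\le i<d),\qquad f_0+\sum_{i=1}^df_iz_i=0.$$
The argument of part (a) applies with $E_L=E_R=I$. □

By the proof of Lemma 2, the numbers obtained in this way from rational LO problems are all totally real.

## 5. Concluding remarks

The inexactness of the rounding procedure in [18] cannot be removed by further eigenvalue decompositions and least square problems, or by taking more central solutions of the same problem at rational barrier parameters. Under the interior point condition and for a sufficiently small gap, it is removed by one central solution of an auxiliary problem with $2\times2$ blocks.

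The result concerns exact computation, and it leaves two quantitative questions open. First, we have not bounded $\tau_0$, $\kappa$, or the bit length of the data in Corollary 10 in terms of the input. Second, the auxiliary problem is far too large for practical use. It would be interesting to know whether an auxiliary problem of order $\mathcal O(n)$, with larger blocks, can always do the same job.
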